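# Random projections for quadratic programs: a short proof of a corrected optimality theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** D'Ambrosio, Liberti, Poirion and Vu bound the loss caused by randomly projecting a quadratic program in terms of the Frobenius norm of its matrix $Q$. We show that their approximate optimality theorem is false as printed, and we give a short proof of a corrected version. For Gaussian projections to dimension $d$, the missing term is proportional to $\max(0,-\operatorname{tr}Q)/d$. The proof evaluates the objective at a single Gaussian perturbation of the optimum. It recovers the published statement, with all its constants, whenever $-\operatorname{tr}Q\le \varepsilon d\|Q\|_F/6$, where $\varepsilon$ is the accuracy parameter. This threshold is best possible up to a constant factor. We also prove a version for arbitrary Johnson–Lindenstrauss matrices, with a correction depending on the negative eigenvalues of $Q$.

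**Keywords** quadratic programming · random subspace · dimension reduction · approximation · Gaussian concentration

## 1 Introduction

Our aim is to give a short explanation of why a Random Projection (RP) approximately preserves the optimal value of a Quadratic Program (QP). The problem, taken from [4], is

$$\mathsf P\ \equiv\ \max\{f(x)\mid Ax\le b\},\qquad f(x)=x^\top Qx+c^\top x. \tag{1}$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric of rank $k$, possibly indefinite, and $A$ has $m$ rows $A_1,\dots,A_m$. We keep the standing assumptions of [4]:

1. The feasible set $S$ is a polytope with nonempty interior.
2. Every $x\in S$ satisfies $\|x\|\le R$.
3. Every row of $A$ has norm one.

Unmarked norms are Euclidean, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms.

The main theorem of [4], Theorem 1 there, places the optimal value of (1) between those of two projected problems, up to an error

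$$E=3\varepsilon R^2\|Q\|_F+\varepsilon R\|c\|.$$

**That statement cannot be proved in its printed generality.** It fails for $Q=-I$ over a box, whatever the distribution of the RP (Sect. 4.3). For Gaussian RPs, the setting in which the theory of [4] is developed, we prove it with one additional term, which vanishes when $\operatorname{tr}Q\ge0$. The same example shows that this term has the right order. We add no hypothesis and weaken none of the published constants.

The closest earlier argument is that of Vu, Poirion, D'Ambrosio and Liberti [9], for QPs with an additional ball constraint. Both [9] and [4] pass from preservation of norms to scalar products, then to linear systems, and then to bilinear forms. The last step uses a union bound over the singular vectors of $Q$. In [9, Lemma 2.1] the resulting error involves $\|Q\|_*$. The stronger version with $\|Q\|_F$ in [4, Lemma 3], restated in [5, Lemma 2.11] and [6, Lemma 5], is where the mistake occurs.

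We replace this chain by one observation: the row space of a Gaussian RP contains the optimum plus a small multiple of a standard Gaussian vector. The theorem follows by expanding $f$ at that point. The proof needs no Johnson–Lindenstrauss estimate and no preservation lemma, and the rank of $Q$ drops out of the bound on $d$.

The ingredients have precedents. The point we use is the one-direction case of a minimum-norm reconstruction known from random embeddings [3]. Vu, Liberti, Poirion, Roland and Takeda [8] apply that reconstruction to linear programs, matching the optimum along the leading singular directions of $A$. We match it only along its own direction. Fuji, Poirion and Takeda [5] showed that the projected quadratic matrix concentrates around $(\operatorname{tr}Q/d)I$, and used this for convexification. Bluhm and Stilck França [2] found a related obstruction to Frobenius norm bounds for sketched semidefinite programs.

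Sect. 2 describes the projected problems and the published claim. Sect. 3 contains two elementary Gaussian facts. Sect. 4 proves the theorem, treats other RPs and the unrelaxed projected problem, and gives the counterexample.

## 2 The projected problem

By an *RP* we mean a random matrix $P\in\mathbb R^{d\times n}$ such that, for each fixed $x$ and each $\varepsilon\in(0,1)$,

$$\operatorname{Prob}\Big[\,\big|\|Px\|^2-\|x\|^2\big|>\varepsilon\|x\|^2\Big]\le 2e^{-\mathcal C\varepsilon^2d}, \tag{2}$$

where $\mathcal C>0$ does not depend on $x,\varepsilon,d,n$. A *Gaussian RP* has independent centred normal entries of variance $1/d$.

### 2.1 Restriction to a random subspace

The projected problems of [4] arise from the substitution $x=P^\top u$, with $u\in\mathbb R^d$. In terms of the row space $L=\{P^\top u\mid u\in\mathbb R^d\}$, they are

$$\begin{aligned}
\mathsf{RP}&\equiv\max\{f(x)\mid x\in L,\ Ax\le b\},\\
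\mathsf{RP}_\varepsilon&\equiv\max\{f(x)\mid x\in L,\ Ax\le b+\varepsilon R\mathbf 1\}.
\end{aligned}$$

We write $v(\cdot)$ for the optimal value, which is $-\infty$ for an infeasible problem. Since $\mathsf{RP}$ is a restriction of $\mathsf P$, we always have $v(\mathsf{RP})\le v(\mathsf P)$.

Fix an optimum $x^*$ of $\mathsf P$. To bound $v(\mathsf{RP}_\varepsilon)$ from below, it suffices to find $h$ with $x^*+h\in L$ and $Ah\le\varepsilon R\mathbf 1$. For any such $h$,

$$v(\mathsf{RP}_\varepsilon)\ \ge\ f(x^*+h)\ =\ v(\mathsf P)+(2Qx^*+c)^\top h+h^\top Qh. \tag{3}$$

### 2.2 The published statement

Throughout, $\varepsilon,\delta\in(0,1)$. Theorem 1 of [4] asserts that, if

$$d\ge\frac{\ln\big(4(m+2k+1)/\delta\big)}{\mathcal C\varepsilon^2}, \tag{4}$$

then with probability at least $1-\delta$,

$$v(\mathsf{RP})\le v(\mathsf P)\le v(\mathsf{RP}_\varepsilon)+3\varepsilon R^2\|Q\|_F+\varepsilon R\|c\|. \tag{5}$$

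## 3 Basic properties of Gaussian projections

Lemma 1 supplies the perturbation $h$, and Lemma 2 controls it.

**Lemma 1** *Let $P$ be a Gaussian RP. There are standard Gaussian vectors $p\in\mathbb R^d$ and $g\in\mathbb R^{n-1}$, determined by $P$, such that almost surely $(1,\ g/\|p\|)\in L$.*

*Proof* Write $\sqrt d\,P=[\,p\ \ G\,]$, where $p$ is the first column, and set $g=G^\top p/\|p\|$. Given $p$, the vector $g$ is standard Gaussian, because $p/\|p\|$ is a unit vector independent of $G$. Finally, $L$ contains $[\,p\ \ G\,]^\top p/\|p\|^2=(1,\ g/\|p\|)$. ∎

The following tail bounds are standard; see [7] for sharper estimates of this kind.

**Lemma 2** *Let $g\in\mathbb R^N$ be standard Gaussian. For fixed $t>0$, $w\in\mathbb R^N$ and symmetric $B\in\mathbb R^{N\times N}$:*

- *(a)* $\operatorname{Prob}\big[w^\top g>\sqrt{2t}\,\|w\|\big]\le e^{-t}$;
- *(b)* $\operatorname{Prob}\big[\|g\|^2<N/3\big]\le e^{-N/6}$;
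- *(c)* $\operatorname{Prob}\big[g^\top Bg<\operatorname{tr}B-4t\|B\|_F\big]\le 2e^{-t}$.

*Proof* Part (a) is the usual bound on a normal tail. The other two follow from Markov's inequality and the identity $\mathbb E\,e^{-sg_i^2}=(1+2s)^{-1/2}$, valid for $s>-1/2$.

In (b), the probability is at most $e^{N/3}\,\mathbb E\,e^{-\|g\|^2}=e^{N/3}3^{-N/2}\le e^{-N/6}$.

In (c), the case $B=0$ is trivial. Otherwise, rotate and scale so that $B=\operatorname{diag}(\lambda_i)$ with $\sum_i\lambda_i^2=1$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\mathbb E\,e^{(\operatorname{tr}B-g^\top Bg)/4}=\prod_i e^{\lambda_i/4}(1+\lambda_i/2)^{-1/2}\le\prod_i e^{\lambda_i^2/8}<2.\qquad∎$$

## 4 Approximate optimality

Let $T=\max(0,-\operatorname{tr}Q)$. We can now state and prove the corrected theorem.

**Theorem 1** *Let $P$ be a Gaussian RP with*

$$d\ge\frac{6}{\varepsilon^2}\ln\frac{m+4}{\delta}. \tag{6}$$

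*Then, with probability at least $1-\delta$,*

$$v(\mathsf{RP})\le v(\mathsf P)\le v(\mathsf{RP}_\varepsilon)+\tfrac52\,\varepsilon R^2\|Q\|_F+\varepsilon R\|c\|+\frac{3R^2T}{d}.$$

*Proof* An orthogonal change of coordinates preserves the law of $P$ and all the norms and traces involved. We may therefore take $x^*=(\rho,0,\dots,0)$ with $0\le\rho\le R$. Split off the first coordinate:

$$Q=\begin{pmatrix}q&a^\top\\ a&B\end{pmatrix},\qquad c=(c_1,c'),\qquad A_i=(A_{i1},A_i').$$

By Lemma 1, $x^*+h\in L$ for $h=(0,\tau g)$ and $\tau=\rho/\|p\|$.

Put $t=\varepsilon^2d/6\ge1$ and $w=2\rho a+c'$. Apply Lemma 2(b) to $p$, part (a) to the $m$ vectors $A_i'$ and to $-w$, and part (c) to $B$. Outside an event of probability at most $(m+4)e^{-t}\le\delta$, we obtain

$$\tau^2\le\frac{3R^2}{d}=\frac{\varepsilon^2R^2}{2t},\qquad A_i'g\le\sqrt{2t}\quad(i\le m),$$

$$-w^\top g\le\sqrt{2t}\,\|w\|,\qquad -g^\top Bg\le 4t\|B\|_F-\operatorname{tr}B.$$

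The first line gives $Ah\le\varepsilon R\mathbf 1$, so (3) applies. Since $-\operatorname{tr}B\le|q|+T$,

$$\begin{aligned}
v(\mathsf P)-v(\mathsf{RP}_\varepsilon)&\le-\tau\,w^\top g-\tau^2g^\top Bg\\
&\le\varepsilon R\|w\|+\frac{\varepsilon^2R^2}{2t}\big(4t\|B\|_F+|q|+T\big)\\
&\le\varepsilon R\|c\|+\varepsilon R^2\big(\tfrac12|q|+2\|a\|+2\|B\|_F\big)+\frac{3R^2T}{d}.
\end{aligned}$$

We have $\|Q\|_F^2=q^2+2\|a\|^2+\|B\|_F^2$. By Cauchy–Schwarz, the last bracket is thus at most $\sqrt{1/4+2+4}\;\|Q\|_F=\frac52\|Q\|_F$. ∎

It remains to compare our constants with the published ones.

**Corollary 1** *For a Gaussian RP, (4) implies (6). Under either condition, (5) holds with probability at least $1-\delta$ provided that*

$$-\operatorname{tr}Q\le\tfrac16\,\varepsilon d\,\|Q\|_F. \tag{7}$$

*In particular, this applies when $\operatorname{tr}Q\ge0$ or $k\le(\varepsilon d/6)^2$.*

*Proof* For a unit vector $x$, the variable $d\|Px\|^2$ has law $\chi^2_d$. Cramér's large deviation theorem gives

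$$\lim_{d\to\infty}\tfrac1d\ln\operatorname{Prob}\big[\chi_d^2>(1+\varepsilon)d\big]=-\tfrac12\big(\varepsilon-\ln(1+\varepsilon)\big).$$

Letting $\varepsilon\to1$, we see that every constant valid in (2) satisfies $\mathcal C\le(1-\ln2)/2<1/6$. Hence (4) implies (6).

Under (7) we have $3R^2T/d\le\frac12\varepsilon R^2\|Q\|_F$, so Theorem 1 yields (5). The last claim follows from $|\operatorname{tr}Q|\le\sqrt k\,\|Q\|_F$. ∎

Since $3/d\le\varepsilon/2$, Theorem 1 also gives, for every $Q$, an error of at most $3\varepsilon R^2\|Q\|_*+\varepsilon R\|c\|$. This is the form of the bound in [9].

### 4.1 Other random projections

If we know only (2), we can still use (3), now with the point $P^\top Px^*$ of [4, 9]. The argument below shortens that of [9]. It treats the whole first-order term as one scalar product, and it discards the positive eigenvalues of $Q$, which can only help.

**Theorem 2** *Let $P$ be any RP with $d$ as in (4). Let $\nu$ be the sum of the absolute values of the negative eigenvalues of $Q$. Then, with probability at least $1-\delta$,*

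$$v(\mathsf{RP})\le v(\mathsf P)\le v(\mathsf{RP}_\varepsilon)+2\varepsilon R^2\|Q\|_{\rm op}+\varepsilon R\|c\|+\varepsilon^2R^2\nu.$$

*This implies (5) whenever $\varepsilon\nu\le\|Q\|_F$.*

*Proof* Write $x^*=\rho\xi$ with $\|\xi\|=1$ and $0\le\rho\le R$, and let $h=P^\top Px^*-x^*$. For a fixed unit vector $w$,

$$w^\top h=\tfrac\rho4\Big[\big(\|P(w+\xi)\|^2-\|w+\xi\|^2\big)-\big(\|P(w-\xi)\|^2-\|w-\xi\|^2\big)\Big].$$

As $\|w+\xi\|^2+\|w-\xi\|^2=4$, Eq. (2) gives $|w^\top h|\le\varepsilon R$ except with probability at most $4e^{-\mathcal C\varepsilon^2d}$.

Apply this to the rows of $A$, to the direction of $2Qx^*+c$ (if nonzero), and to orthonormal eigenvectors for the negative eigenvalues of $Q$. These are at most $m+k+1$ vectors. With probability at least $1-\delta$, we therefore have

$$Ah\le\varepsilon R\mathbf 1,\qquad(2Qx^*+c)^\top h\ge-\varepsilon R\big(2R\|Q\|_{\rm op}+\|c\|\big),\qquad h^\top Qh\ge-\varepsilon^2R^2\nu.$$

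Now use (3). ∎

### 4.2 The unrelaxed projected problem

Let $r$ be the largest radius of a ball contained in $S$. Assume that $\varepsilon<r/R$ and that $\sigma=1-\frac Rr\frac{\varepsilon}{(1-\varepsilon)^2}$ is positive. Corollary 1 of [4] asserts that, under (4), with probability at least $1-2\delta$,

$$v(\mathsf{RP})\le v(\mathsf P)\le\sigma^{-2}v(\mathsf{RP})+E. \tag{8}$$

Its derivation uses (5), a lemma on inscribed balls and a rescaling theorem. For Gaussian RPs none of these is needed, because the hypotheses already force $d>n$. The reason is the classical fact that a polytope with few facets is far from a ball (cf. [1, Lecture 2]), which we reprove.

**Theorem 3** *Let $P$ be a Gaussian RP, let $\varepsilon<r/R$, and assume (4) or (6). Then $d>n$, and $v(\mathsf{RP})=v(\mathsf P)$ almost surely.*

*Proof* Let $s$ be uniform in $\{-1,1\}^n$ and let $M=\sqrt{2\ln(4m)}$. Hoeffding's inequality gives

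$$\operatorname{Prob}\big[|A_is|>M\big]\le2e^{-M^2/2}=\frac1{2m}.$$

Hence some sign vector $s$ satisfies $|A_is|\le M$ for all $i$.

The centre $x_0$ of a ball of radius $r$ in $S$ satisfies $Ax_0+r\mathbf 1\le b$. Both points $x_0\pm(r/M)s$ therefore lie in $S$, and their distance $2r\sqrt n/M$ is at most $2R$. Using (6),

$$n\le2(R/r)^2\ln(4m)<2\varepsilon^{-2}\ln(4m)\le d.$$

So $P$ has rank $n$ almost surely, and then $L=\mathbb R^n$. ∎

This decides (8) completely for Gaussian RPs. It holds almost surely if $(\sigma^{-2}-1)v(\mathsf P)+E\ge0$, and in particular whenever $v(\mathsf P)\ge0$. Otherwise it fails almost surely. Failure does occur: for $\max\{-x\mid\frac12\le x\le1\}$ with $R=1$ and $\varepsilon=0.1$, we have $\sigma=41/81$, $v(\mathsf P)=-\frac12$ and $E=0.1$.

### 4.3 Sharpness of the error bounds

We finally show that no choice of projection removes the trace term.

**Proposition 1** *Let $n\ge8d$ and $\varepsilon\le1/8$, and let $P$ be a random $d\times n$ matrix with any distribution. There is a fixed instance of (1) satisfying Assumptions 1–3, with $Q=-I$, $m=2n$, $R=1$ and $b>0$, such that with probability at least $1/2$,*

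$$v(\mathsf P)\ge v(\mathsf{RP}_\varepsilon)+\varepsilon R\|c\|+\frac{R^2T}{32\,d}.$$

*Proof* Let $\Pi$ be the orthogonal projector onto $L$. Since $\sum_j\|\Pi e_j\|^2=\dim L\le d$, some index $j$ has $\mathbb E\|\Pi e_j\|^2\le d/n$. Put $\gamma=n/(2d)\ge4$. By Markov's inequality, $\|\Pi e_j\|^2\le1/\gamma$ with probability at least $1/2$.

Take $f(x)=-\|x\|^2+\gamma x_j$ on the box

$$|x_j|\le\frac12,\qquad|x_i|\le\frac1{2\sqrt n}\quad(i\ne j),$$

which lies in the unit ball. Then $v(\mathsf P)\ge f(e_j/2)=\gamma/2-1/4$. On the event above, every $x\in L$ satisfies

$$f(x)=-\|x\|^2+\gamma(\Pi e_j)^\top x\le\frac{\gamma^2\|\Pi e_j\|^2}{4}\le\frac\gamma4.$$

Since $\|c\|=\gamma$ and $T=n$, we conclude that

$$v(\mathsf P)-v(\mathsf{RP}_\varepsilon)-\varepsilon\|c\|\ge\frac\gamma8-\frac14\ge\frac\gamma{16}=\frac{T}{32d}.\qquad∎$$

In this example $\|Q\|_F=\sqrt n$. Thus (5) fails with probability at least $1/2$ as soon as $\sqrt n>96\,\varepsilon d$. Fixing $\varepsilon=1/8$ and $\delta<1/2$, we draw two conclusions.

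- **The published theorem is false.** Let $d$ be the least integer allowed by (4), so that $d=O(\ln n)$. Then (5) fails with probability greater than $\delta$ for all large $n$. Changing $\mathcal C$, or replacing the factor 3 by another constant, does not help.
- **Condition (7) is sharp up to a constant factor.** Let $n=(12d+1)^2$ with $d$ large. Then (4) holds and $-\operatorname{tr}Q=(96+8/d)\,\varepsilon d\|Q\|_F$, yet (5) fails with probability at least $1/2$. The constant $1/6$ in (7) therefore cannot be replaced by any number above 96.

The faulty step in [4] is its Eq. (16). A vector with $k$ entries, each bounded in absolute value by $\varepsilon\|y\|$, is treated there as having norm at most $\varepsilon\|y\|$. This loses a factor $\sqrt k$.

## 5 Conclusion

For Gaussian RPs, approximate optimality follows from expanding the objective at one point of the random subspace. The terms of the published bound account for the fluctuations in this expansion. The quadratic term also has a nonzero mean, governed by $\operatorname{tr}Q/d$, and the bound becomes correct once this is included. We proved the trace form only for Gaussian RPs; for general RPs our correction involves all the negative eigenvalues of $Q$. We have not examined the separate duality bound for convex QPs in [4, Theorem 3], whose proof also uses Lemma 3 of that paper.
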